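# A SHORT PROOF OF THE NONCONVERGENCE OF THE BFGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2002, Dai proved that the BFGS method with Wolfe line searches can fail on a smooth nonconvex function of $n\ge2$ variables, provided that the sufficient decrease parameter is at most $69/7480$. We derive this theorem from one elementary function, whose iterates and gradients are known in closed form. The verification amounts to three inner products, and the same steps satisfy the Wolfe conditions for all admissible parameters. The iterates of this example are unbounded. A second, independent example has bounded level sets, and its iterates cycle near three nonstationary points. As in Dai's theorem, failure is proved for a suitable choice among the steplengths that the Wolfe conditions allow.

**Keywords.** unconstrained optimization, BFGS method, Wolfe line search, nonconvex function, counter-example, global convergence.

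## 1. The BFGS method and the Wolfe conditions

Let $f$ be a smooth function on $\mathcal R^n$. The method of Broyden [1], Fletcher [6], Goldfarb [7] and Shanno [15] seeks a minimizer of $f$ as follows. We write $g_k=\nabla f(x_k)$, and positive definite matrices are understood to be symmetric.

**Algorithm 1.1** *(BFGS)*

**Step 0** *Choose a point $x_1$ and a positive definite matrix $B_1$. Put $k=1$.*

**Step 1** *Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.*

**Step 2** *Choose a steplength $\alpha_k>0$. Let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.*

**Step 3** *Let*
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1.1}$$
*increase $k$ by one, and return to Step 1.*

A Wolfe line search [16] with parameters $0<\delta_1\le\delta_2<1$ may return any $\alpha_k$ for which
$$f(x_{k+1})-f(x_k)\le\delta_1\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2\,g_k^Ts_k.\tag{1.2}$$
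In the strong Wolfe conditions, the second inequality is tightened to $|g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|$.

We need two standard properties of (1.1). First, $B_{k+1}s_k=y_k$. Second, $B_{k+1}$ is positive definite if $B_k$ is and $s_k^Ty_k>0$. Indeed, by the Cauchy–Schwarz inequality, the first two terms of (1.1) give a nonnegative quadratic form that vanishes only on multiples of $s_k$. The third term gives a nonnegative form that is positive at $s_k$.

For convex functions, the convergence theory of the method with Wolfe line searches is due to Powell [12] and to Byrd, Nocedal and Yuan [2]. Without convexity, Powell [13] found a planar example in which the iterates cycle near eight nonstationary points. Dai [3] found one with six points and obtained the result that concerns us here [3, Theorem 3.1]: *if $\delta_1\le 69/7480$ and $\delta_1<\delta_2<1$, then in every dimension $n\ge2$ some $C^\infty$ function and starting point admit a run of the method with Wolfe line searches whose gradient norms stay away from zero.* He noted that Powell's example allows $\delta_1\le1/84$, and asked about arbitrary $\delta_1<1$. His proof solves a nonlinear system for the parameters of the cycle, chooses the step sizes so that the function values decrease, and then interpolates.

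Mascarenhas [10, 11] and Dai [4] later gave examples in higher dimensions with more demanding line searches. The example in [11] also has bounded level sets. Recently, Diao [5] answered Dai's question. For each pair $\delta_1<\delta_2$, he constructs a planar $C^\infty$ function that is bounded below and has a Lipschitz gradient, and on which the method fails although every step goes to the first local minimizer. His iterates zigzag to infinity, and his function is assembled from strips, disks and collars along the path.

In this paper we use a zigzag of the same kind, but choose it so that the function is a single formula (§2). No system has to be solved, and nothing has to be interpolated. Dai's theorem follows in §3, for all Wolfe parameters and all starting matrices. The independent §4 shows that bounded iterates, which Dai's example has but his theorem does not assert, can also be obtained for all Wolfe parameters. Some remarks are collected in §5.

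## 2. A counter-example in closed form

We look for a function $f$ on $\mathcal R^2$ and points $x_k$ such that, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the following hold for all $k\ge1$:
$$g_{k+1}^Ts_k=0,\tag{2.1}$$
$$y_k^Ts_{k+1}=0,\tag{2.2}$$
$$f(x_{k+1})-f(x_k)=g_k^Ts_k<0.\tag{2.3}$$
Orthogonality (2.1) and conjugacy (2.2) are the conditions used by Powell [13] and Dai [3]. Condition (2.3) asks for the whole decrease predicted by the linear model, so it serves every $\delta_1$ at once.

Take
$$f(u,v)=2^{3-u}+v\,(\cos\pi u+c\sin\pi u),\qquad c=\frac{8\ln2-3}{\pi},\tag{2.4}$$
and
$$x_k=\begin{pmatrix}k\\(-\frac12)^k\end{pmatrix},\qquad k\ge1.\tag{2.5}$$
Since $\sin\pi k=0$, $\cos\pi k=(-1)^k$ and $\pi c-8\ln 2=-3$, substitution gives
$$f(x_k)=9\cdot2^{-k},\qquad g_k=\begin{pmatrix}-3\cdot2^{-k}\\(-1)^k\end{pmatrix},\qquad s_k=\begin{pmatrix}1\\3(-\frac12)^{k+1}\end{pmatrix}.\tag{2.6}$$
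Hence
$$\begin{aligned}
g_{k+1}^Ts_k&=(-3+3)\,2^{-k-1}=0,\\
g_k^Ts_k&=(-6-3)\,2^{-k-1}=f(x_{k+1})-f(x_k),\\
g_k^Ts_{k+1}&=(-12+3)\,2^{-k-2}=g_{k+1}^Ts_{k+1}.
\end{aligned}$$
These three lines are (2.1), (2.3) and (2.2), respectively. Moreover, $\|g_k\|_2\ge1$ for all $k$. The example is complete.

Its ingredients have precedents. The function in [3] is also linear in the second variable. In Diao's path [5], the turning angle changes sign and is halved at each step, and in (2.6) the slope does the same. Up to a scaling of the first component, the gradients in (2.6) are those of the convergent BFGS sequence that Lewis and Zhang [8] found for the nonsmooth function $u^2+|v|$.

## 3. Nonconvergence for all Wolfe parameters

In the plane, conjugacy and descent determine the next search direction. This observation underlies [3, 5, 13], and we prove it in the form that we need.

**Lemma 3.1** *Let $f\in C^1(\mathcal R^2)$ and $\{x_k\}$ satisfy (2.1)–(2.3). Let $n\ge2$, and put $\hat f(x,z)=f(x)+\|z\|_2^2$ for $x\in\mathcal R^2$, $z\in\mathcal R^{n-2}$. For every positive definite $B_1\in\mathcal R^{n\times n}$ there is an invertible matrix $A$ with the following property. Algorithm 1.1, applied to $F(p)=\hat f(Ap)$ with starting matrix $B_1$, can generate the points $p_k=A^{-1}(x_k,0)$, using steplengths that satisfy the strong Wolfe conditions for all $0<\delta_1\le\delta_2<1$.*

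**Proof** We begin in the plane with a convenient starting matrix. Choose $e\ne0$ with $e^Ts_1=0$, and put
$$C=ee^T-\frac{g_1g_1^T}{g_1^Ts_1}.$$
As $g_1^Ts_1<0$, the vectors $e$ and $g_1$ are independent and $C$ is positive definite. Also $Cs_1=-g_1$, so the run on $f$ that starts from $x_1$ and $C$ has $d_1=s_1$.

Suppose that this run has reached $x_k$, with $B_k$ positive definite and $s_k=\alpha_kd_k$ for some $\alpha_k>0$. Take this steplength. It satisfies the strong Wolfe conditions by (2.1) and (2.3). Since $s_k^Ty_k=-g_k^Ts_k>0$, we have $y_k\neq0$ and $B_{k+1}$ is positive definite. Furthermore,
$$y_k^Td_{k+1}=s_k^TB_{k+1}d_{k+1}=-s_k^Tg_{k+1}=0.$$
By (2.2), $d_{k+1}$ and $s_{k+1}$ therefore lie on the same line $y_k^\perp$. By (2.3), $g_{k+1}\neq0$ and both vectors have negative inner product with $g_{k+1}$. So $s_{k+1}$ is a positive multiple of $d_{k+1}$, and the induction continues.

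Now run the algorithm on $\hat f$ from $(x_1,0)$ and $\hat C=\operatorname{diag}(C,I)$, with the same steplengths. The last $n-2$ components of all gradients and steps vanish, and (1.1) changes only the leading $2\times2$ block. The iterates are thus $(x_k,0)$.

Finally, let $A=\hat C^{-1/2}B_1^{1/2}$, so that $A^T\hat CA=B_1$. In the last run, multiply the points, directions and steps by $A^{-1}$, multiply the gradients by $A^T$, and replace each matrix $B$ by $A^TBA$. This preserves every formula of Algorithm 1.1, the function values, and the inner products of gradients with steps. The result is the required run on $F$. $\square$

**Theorem 3.2** *For every $n\ge2$ and every positive definite starting matrix $B_1$, there exist a $C^\infty$ function on $\mathcal R^n$, a starting point, and an infinite run of Algorithm 1.1 such that*

*(i) every step satisfies the strong Wolfe conditions, and hence (1.2), for all $0<\delta_1\le\delta_2<1$;*

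*(ii) the gradient norms at the iterates are bounded away from zero.*

*The function can be taken to be bounded below, with a Lipschitz continuous gradient.*

**Proof** Apply Lemma 3.1 to (2.4) and (2.5). This gives (i). It also gives (ii), because $\nabla F(p_k)=A^T(g_k,0)$ has norm at least $1/\|A^{-1}\|_2$.

For the last assertion, first multiply (2.4) by $\eta(u)\zeta(v)$. Here $\eta$ and $\zeta$ are $C^\infty$ functions, $\eta=1$ for $u\ge0$, $\eta=0$ for $u\le-1$, $\zeta=1$ for $|v|\le1$, and $\zeta=0$ for $|v|\ge2$. This does not change $f$ near the segments $[x_k,x_{k+1}]$. The product and its second derivatives are bounded, since each derivative of (2.4) is bounded on $[-1,\infty)\times[-2,2]$. Hence $F$ is bounded below and has a bounded Hessian. $\square$

Theorem 3.2 contains Dai's theorem, and its proof is now complete. As a supplement, we show that the steps are the first local minimizers along the search rays, as they are in [5]. Since $F(p_k+t(p_{k+1}-p_k))=f(x_k+ts_k)$, it is enough to check this in the plane.

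**Proposition 3.3** *For the example (2.4)–(2.5), the first local minimizer of $t\mapsto f(x_k+ts_k)$ on $t\ge0$ is $t=1$.*

**Proof** Put $w(t)=\cos\pi t+c\sin\pi t$. Then
$$f(x_k+ts_k)=2^{-k}\psi(t),\qquad \psi(t)=2^{3-t}+\left(1-\tfrac32t\right)w(t).$$
Note that $c=0.81\ldots$ lies between $1/\sqrt3$ and $1$.

On $[0,\frac23]$ we have $w>0$, so $w''=-\pi^2w<0$ and $w'\le w'(0)=\pi c$. Thus
$$\psi'=-2^{3-t}\ln2-\tfrac32w+\left(1-\tfrac32t\right)w'<-4\ln2+\pi c=4\ln2-3<0.$$
On $[\frac23,1]$ we have $\sin\pi t\ge0\ge\cos\pi t$, so $|w|\le1$ and $-w'=\pi(\sin\pi t+c|\cos\pi t|)\ge\pi c$. Thus
$$\psi''=2^{3-t}(\ln2)^2-3w'-\pi^2\left(1-\tfrac32t\right)w>3\pi c-\tfrac12\pi^2>0.$$
Since $\psi'(1)=0$ by (2.1), it follows that $\psi'<0$ on $[0,1)$ and that $t=1$ is a strict local minimizer. $\square$

## 4. A counter-example with three cyclic points

We now satisfy (2.1)–(2.3) with a bounded sequence. The idea is to let the gradients and function values settle geometrically, while the iterates approach the cycle only at the rate $1/k$. The iterates are then so far apart that the function values can be prescribed separately from the gradients.

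Let $\lambda=3/5$. For $j\ge0$, prescribe
$$g_{3j+1}=\begin{pmatrix}-5\lambda^j\\1\end{pmatrix},\qquad g_{3j+2}=\begin{pmatrix}-15\lambda^j\\6\end{pmatrix},\qquad g_{3j+3}=\begin{pmatrix}-6\lambda^j\\3\end{pmatrix}.\tag{4.1}$$
Subtraction shows that $y_k$ is always parallel to $g_{k+2}$:
$$y_{3j+1}=\tfrac53\,g_{3j+3},\qquad y_{3j+2}=-3\,g_{3j+4},\qquad y_{3j+3}=-\tfrac13\,g_{3j+5}.\tag{4.2}$$
Write $g_k=q_k(-m_k,1)^T$, so that $q_k$ runs periodically through $1,6,3$. For $k=3j+i$ with $i\in\{1,2,3\}$, put
$$u_k=2i+\frac1k,\qquad s_k=(u_{k+1}-u_k)\begin{pmatrix}1\\m_{k+1}\end{pmatrix}.$$
Then (2.1) is immediate, and (2.2) follows from (2.1) and (4.2).

The values $m_{3j+1},\ldots,m_{3j+4}$ are $\lambda^j$ times $5,\frac52,2,3$. So $m_k$ falls twice and then rises, whereas $u_k$ rises twice and then falls. Consequently,
$$g_k^Ts_k=q_k(u_{k+1}-u_k)(m_{k+1}-m_k)<0.$$

Let $\theta=\lambda^{1/3}$. Since $m_k=O(\theta^k)$ and $u_k$ is bounded, we can define
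$$v_k=-\sum_{l\ge k}(u_{l+1}-u_l)\,m_{l+1},\qquad f_k=-\sum_{l\ge k}g_l^Ts_l,$$
and both are $O(\theta^k)$. The points $x_k=(u_k,v_k)^T$ satisfy $x_{k+1}-x_k=s_k$, and $f_{k+1}-f_k=g_k^Ts_k$. It remains to find a smooth $f$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

We use a sum of bumps with disjoint supports, a classical device that is applied to the DFP method in [9]. Let $q\in C^\infty(\mathcal R)$ equal $1,6,3$ on neighborhoods of $[2,3],[4,5],[6,7]$, respectively. Let $\chi\in C^\infty(\mathcal R)$ equal $1$ near $0$ and vanish outside $(-\frac14,\frac14)$. Define
$$f(u,v)=q(u)\,v+\sum_{k\ge1}\chi\big(k^2(u-u_k)\big)\Big[f_k-q_kv_k-q_km_k(u-u_k)+\theta^k(u-u_k)^2\Big].\tag{4.3}$$
For each $r\ge0$, the $r$-th derivative of the $k$-th term is $O(k^{2r}\theta^k)$, uniformly in $u$. Hence $f\in C^\infty(\mathcal R^2)$.

For $l\ne k$ we have $|u_k-u_l|\ge|1/k-1/l|\ge1/(2k^2)$, and likewise with $k$ and $l$ exchanged. The intervals $|u-u_k|<1/(4k^2)$ are therefore disjoint, and for $x=(u,v)^T$ near $x_k$,
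$$f(x)=f_k+g_k^T(x-x_k)+\theta^k(u-u_k)^2.\tag{4.4}$$
So $f$ has the prescribed values and gradients, and (2.1)–(2.3) hold.

**Theorem 4.1** *In Theorem 3.2, the function can also be chosen to have bounded level sets, with a run whose iterates have exactly three accumulation points, none of them stationary. Each steplength of this run is a strict local minimizer of the function along the search ray.*

**Proof** Using a smooth cutoff, change (4.3) outside an open disk that contains the closure of $\{x_k\}$, so that it equals $\|x\|_2^2$ for large $x$. Then apply Lemma 3.1. The function $F$ has bounded level sets and a bounded Hessian, and $\|g_k\|_2\ge1$ by (4.1).

The points $x_k$ accumulate exactly at $(2,0)$, $(4,0)$ and $(6,0)$. By continuity, the gradients there are $(0,1)$, $(0,6)$ and $(0,3)$. The last assertion follows from (2.1) and from (4.4) at $x_{k+1}$, because the first component of $s_k$ is nonzero. $\square$

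## 5. Some remarks

The constants in (2.4) are easily explained. Every function
$$a\,2^{-u}+v(\cos\pi u+c\sin\pi u)\quad\text{with}\quad a\ln2-\pi c=3$$
has the gradients (2.6) at the points (2.5). Its ratio of actual to predicted decrease is $(a+1)/9$ at every step, and we chose $a=8$ to make this ratio one. If only $\delta_1\le\frac12$ is wanted, which is already far more than the range in [3], one may take $c=0$ and use
$$f(u,v)=v\cos\pi u+\frac{3}{\ln2}\,2^{-u}.$$

The planar induction in Lemma 3.1 uses only positive definiteness and the equation $B_{k+1}s_k=y_k$. Started from the matrix $C$, both planar examples therefore apply to any update that has these properties whenever $s_k^Ty_k>0$, including DFP. The corresponding observation for the earlier examples is made in [3, 5].

Diao's theorem has further conclusions, such as the normalization $\|g_k\|_2=\|s_k\|_2=1$. They are not part of Dai's theorem, and we have not reproduced them. On the other hand, the level sets in [5] are unbounded, and we are not aware of an earlier planar example that combines bounded level sets with arbitrary Wolfe parameters. The three-point cycle does not conflict with the minimality of six points shown in [3], which concerns cycles of even length with a particular self-similar form.

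Finally, the two examples have complementary properties. In §2 the steps are first local minimizers, but the level sets are unbounded. In §4 the level sets are bounded, but the steps are only claimed to be local minimizers. These properties cannot be combined in the plane. Powell [14] proved that $\liminf_{k\to\infty}\|g_k\|_2=0$ for $C^2$ functions of two variables with bounded level sets when every line search returns the first local minimizer. His result is stated for DFP, which generates the same iterates as BFGS under such searches.
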